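# Training Complexity and Sharp Scaling Laws for Learning MNO Networks One Subnetwork at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Multiple Neural Operator (MNO) combines subnetworks for an operator descriptor $\alpha$, an input function $u$ and an evaluation point $x$. It is trained on $n_\alpha$ operators, $n_u$ inputs per operator and $n_x$ points per input. Existing generalization bounds assume that all subnetworks are optimized jointly and exactly, and their rates involve $n_\alpha$ alone. We ask what is achievable if one can only optimize a single subnetwork at a time, using a black-box routine that may be called $Q$ times. The answer is governed by the other two budgets. For one product of sign-valued subnetworks from classes of size $M$, the necessary and sufficient number of calls is of order $M^{1/\min\{n_u,n_x\}}$, and additional operators do not reduce it. For arbitrary bounded targets and noisy data, the optimal excess error over MNOs with bounded coefficient sum is of order
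$$\min\left\{1,\ \sqrt{\frac{\log M}{\min\{n_\alpha,\ n_u\log Q,\ n_x\log Q\}}}\right\}.$$
We prove this for $Q\le M^c$, with no logarithmic losses, whenever $\min\{n_u,n_x\}\le\log M$. It holds for all $n_u,n_x$ once polynomially many operators and calls are available.

## 1 Introduction

In multiple operator learning, one model is trained to represent a family of operators
$$G:W\longrightarrow\{G[\alpha]:U\to V\}_{\alpha\in W},$$
where the descriptor $\alpha$ specifies, for instance, the coefficients of a PDE. In its fully separable form, the MNO architecture [1] represents such a family by
$$\sum_{p=1}^P\sum_{k=1}^H\sum_{\ell=1}^N\theta_{pk\ell}\,l_p(\alpha)\,b_k(u)\,\tau_\ell(x),\tag{1}$$
so that each subnetwork sees one variable. Weihs and Schaeffer [2] analyzed this architecture under hierarchical sampling with budgets $(n_\alpha,n_u,n_x)$. Their result and its refinement [3] share two features.

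1. *Joint optimization.* The estimator minimizes the empirical risk exactly, over all subnetworks at once.
2. *One relevant budget.* The learning rate depends only on $n_\alpha$ and already holds for $n_u=n_x=1$.

The form (1) suggests a simpler way to train: fit one subnetwork, then another, and so on. Each such fit is an ordinary regression problem in one variable. This leads to our question.

> *Suppose that any single subnetwork can be fitted exactly. How many such fits does it take to learn an MNO?*

To see why the sampling hierarchy matters, suppose that $G[\alpha][u](x)=l(\alpha)b(u)$ with sign-valued factors. Fitting $b$ requires labels for $b$, but each observation is masked by the unknown sign $l(\alpha)$. All $n_u$ inputs of one operator share this mask. About $\log_2M$ labels identify $b$ among $M$ generic candidates, and they can be collected from $(\log_2M)/n_u$ operators. Trying all their masks takes $M^{1/n_u}$ fits.

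We show that no adaptive strategy improves on this count, and that the same mechanism determines the error for general MNOs.

### 1.1 Contributions

1. We determine the **number of fits needed for a single product** up to absolute constants; see Theorem 3.3. Independent triples $(\alpha,u,x)$ require order $M$ fits. Logarithmically many inputs and evaluation points reduce this to a constant.

2. We prove a **sharp scaling law in the three sampling budgets and the training budget**; see Theorems 3.4 and 3.5 and Corollary 3.7. The upper bounds assume no condition on rank, incoherence or conditioning, and the target need not be an MNO.

3. We give a **polynomial reduction from MNO training to subnetwork training** once $n_u$ and $n_x$ are proportional to the entropies of the branch and trunk classes; see Theorem 3.6.

### 1.2 Informal Statement of the Main Results

The following version takes all three classes to have the same size. Precise statements are in Section 3.

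**Theorem 1.1 (Training one subnetwork at a time).** *Let each subnetwork range over a class of size $M$, accessible only through exact single-subnetwork fits, and put $m=\min\{n_u,n_x\}$.*

*Learning one sign-valued product to fixed accuracy takes $\Theta(M^{1/m})$ fits in the worst case:*

| $m$ | $1$ | $2$ | $3$ | $\ge\log M$ |
|---|---|---|---|---|
| order of the number of fits | $M$ | $M^{1/2}$ | $M^{1/3}$ | $1$ |

*For general targets and $2\le Q\le M^c$ fits, the optimal excess error over MNOs with $\sum|\theta_{pk\ell}|\le1$ has order*
$$\min\left\{1,\ \sqrt{\frac{\log M}{n_\alpha}}+\sqrt{\frac{\log M}{m\log Q}}\right\},$$
*provided that $m\le\log M$, or that $Q$ and $n_\alpha$ exceed fixed polynomials in $n_u$, $n_x$ and $\log M$.*

Joint optimization attains the first term alone. The second term is the price of training by parts, and it does not decrease with $n_\alpha$.

### 1.3 Related Works and Literature Review

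**Statistical theory of multiple operator learning.** For Lipschitz operator families, the iterated-logarithmic rate of [2] was improved in [3] to $(\log n_\alpha/\log\log n_\alpha)^{-2/\max\{d_W,d_U\}}$, where $d_W,d_U$ are the dimensions of the domains of $\alpha,u$. Hierarchical sampling for multi-input operators is studied in [4], and minimax bounds for single operators in [5]. These are statistical results, and [2] lists the effect of optimization as a direction for future work. Schemes that train operator networks by parts appear in [6, 7]. To our knowledge, the number of fits that such training requires has not been studied.

**Learning with optimization oracles.** Counting calls to an empirical risk minimizer is a standard way to study black-box reductions; see [8, 10] for lower bounds in other problems. The closest result we know is due to Okoroafor [9]. He shows that optimizing jointly over products $g(x)h(x)$ can encode Max-Cut even when each class is easy to optimize. There the factors share a variable and the task is to optimize a given weighted objective. Here the variables are independent, the task is to learn, and the cost depends on how the data are grouped.

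**Computational benefits of grouped samples.** Noisy tensor completion has a conjectured statistical-to-computational gap under independent sampling [11]. Luo, Ma, Stephan and Zhu [12] circumvent it by sampling pairs of entries with shared indices, for incoherent, well-conditioned tensors of fixed rank under a signal-to-noise condition. Their gain is polynomial in the dimension. In multi-task learning, the statistical benefit of pooling tasks is quantified in [13], and [14] uses tasks with many examples to obtain efficient algorithms for mixed linear regression. Our results concern arbitrary classes of factors and give matching bounds as the group size varies. In the black-box model, the gain is exponential in the entropy of the classes.

**Techniques.** Enumerating signs on a small sample comes from algorithms for dense problems [15, 16], and we combine it with the Frank–Wolfe method [17]. The pair statistic in Section 4.2.1 is the one used in [12]. Our second algorithm draws on random directions for norm maximization [18], randomized range finding [19] and sequentially truncated tensor decompositions [20]. Lemma 4.2 adapts Montgomery-Smith's description of Rademacher tails [21], and Lemma 4.3 uses the exchangeability argument behind the sampling lemma [22]. The exact exponent $1/m$ comes from Lemma 4.1, for which we know no earlier source.

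Section 2 fixes the setting. Section 3 states the results, Section 4 proves them, and Section 5 discusses what remains open.

## 2 Background

Throughout, $c,C$ are positive absolute constants that may change between occurrences, and $|\cdot|$ is the Euclidean norm.

### 2.1 The MNO Architecture and Hierarchical Sampling

We use the notation of [2]. The sets $W,U,V$ consist of the functions on fixed cubes that obey fixed sup-norm and Lipschitz bounds, and $\Omega_V$ is the domain of the outputs. Trunk networks $\tau$ on $\Omega_V$ come from a class $\mathcal F_1$, branch networks $b$ on $U$ from $\mathcal F_2$, and descriptor networks $l$ on $W$ from $\mathcal F_3$. Networks read $\alpha$ and $u$ through their values at fixed sensors.

**Definition 2.1 (MNOs with bounded coefficient sum).** An *atom* is a function $\pm l(\alpha)b(u)\tau(x)$ with factors in these classes. For $B\ge1$, the class $\mathrm{MNO}_B$ consists of all functions (1), with any $P,H,N$, such that $\sum|\theta_{pk\ell}|\le B$. Equivalently, it is $B$ times the convex hull of the atoms.

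Before clipping, the networks of [2] with $|\theta_{pk\ell}|\le I$ lie in this class for $B=\max\{1,IPHN\}$.

**Definition 2.2 (Training set).** Draw independent variables $\alpha_\ell\sim\mu_\alpha$, $u_{\ell i}\sim\mu_u$ and $x_{\ell ij}\sim\mu_x$, for $\ell\le n_\alpha$, $i\le n_u$ and $j\le n_x$. The training set consists of these points and the labels
$$w_{\ell ij}=G[\alpha_\ell][u_{\ell i}](x_{\ell ij})+\zeta_{\ell ij}.$$
The noise variables are i.i.d., independent of the points, centered, and sub-Gaussian with variance proxy $\sigma^2$.

We write $(\mu_1,\mu_2,\mu_3)=(\mu_x,\mu_u,\mu_\alpha)$. Norms and inner products of functions are those of $L^2$ under the relevant measure or product of measures. Thus $\mathbb E\|\widehat G-G\|^2$ is the expected generalization error of [2].

### 2.2 Probabilistic Estimates

We use the following standard facts; see [24] for the maximal inequalities.

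**(P1)** Let each of $Z_1,\dots,Z_M$ be an average of $n$ independent centered variables of sub-Gaussian norm at most $s$. Then $\mathbb E\max_jZ_j^2\le Cs^2\log(2M)/n$.

**(P2)** Let $Z_1,\dots,Z_M$ be the centered empirical means, over $n$ i.i.d. points, of functions with a common envelope $\mathsf e$. Symmetrization gives $\mathbb E\max_j|Z_j|\le C(\mathbb E\mathsf e^2\log(2M)/n)^{1/2}$.

**(P3)** If $\mathbb EX^4\le3(\mathbb EX^2)^2$, then $(\mathbb E|X|)^2\ge\mathbb EX^2/3$ by Hölder's inequality. If $X$ is also centered, Cauchy–Schwarz applied to $\mathbb EX_+=\mathbb E|X|/2$ gives $\mathbb P(X\ge0)\ge1/12$.

**(P4)** Let $\pi$ be uniform on $\{\pm1\}^L$, and let $\pi_z$ be the product measure with mean $z$. For every set $E$, Cauchy–Schwarz gives
$$\pi_z(E)^2\le\pi(E)\prod_p(1+z_p^2)\le\pi(E)e^{|z|^2}.$$

## 3 Main Results

An *instance* consists of the three classes, the three measures, the target and the noise law. Our standing assumption is the following.

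**S.** Each $\mathcal F_i$ is a nonempty set of at most $M_i$ measurable functions with values in $[-1,1]$, where $M_i\ge3$ is an integer. The target is measurable with $|G|\le1$, and $\sigma\le1$.

We put $D_i=\log M_i$ and $\bar D=\max_iD_i$. The basic example is a class of ReLU networks with quantized weights, as in the covering argument of [2]. In that case $D_i$ is at most the number of nonzero weights, times the cost of storing one weight and its position.

### 3.1 Modular Training

**Definition 3.1 (Training call).** A *call* specifies an index $i$, finitely many points $z_j$ in the domain of $\mathcal F_i$, and functions $\lambda_j:[-1,1]\to\mathbb R$. It returns a minimizer of
$$\sum_j\lambda_j(f(z_j))\qquad\text{over }f\in\mathcal F_i.$$
Ties are broken by an ordering of $\mathcal F_i$ that is part of the instance. A call *with weights $y_j$* is one that maximizes $\sum_jy_jf(z_j)$.

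**Definition 3.2 (Modular procedure).** A *modular procedure with $Q$ calls* is a randomized algorithm that receives the training set and the numerical parameters of the problem. It accesses the classes only through at most $Q$ adaptive calls. It may evaluate returned networks anywhere, perform unlimited computation, and output any measurable function $\widehat G$. The optimal excess error is
$$\mathcal E_B(Q)=\inf_{\text{procedures}}\ \sup_{\text{instances}}\Big(\mathbb E\|\widehat G-G\|^2-\min_{f\in\mathrm{MNO}_B}\|f-G\|^2\Big).$$

Refitting one subnetwork with the others frozen is one call, with or without clipping, under any loss that is additive over observations. Refitting the coefficients $\theta$ is free. The model therefore includes alternating minimization over individual subnetworks, with arbitrary restarts, reweighting and pseudo-labels. Our algorithms use only weighted calls at training points.

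### 3.2 The Cost of a Single Product

A *product instance of size $M$* has $|\mathcal F_i|\le M$ and no noise. All its networks are $\pm1$-valued almost everywhere, and $G=l^*b^*\tau^*$ for some members of the classes.

**Theorem 3.3 (Number of calls for one product).** *Let $M\ge3$ and $m=\min\{n_u,n_x\}$.*

1. *If $Q\le M^{1/m}/64$, then for every $n_\alpha$, every modular procedure with $Q$ calls has $\mathbb E\|\widehat G-G\|^2\ge1/2$ on some product instance of size $M$.*
2. *Let $0<\varepsilon<1$ and $n_\alpha\ge C(\varepsilon^{-1}\log M)^C$. Some modular procedure with $C(M/\varepsilon)^{1/m}$ calls has $\mathbb E\|\widehat G-G\|^2\le\varepsilon$ on every product instance of size $M$.*

### 3.3 Scaling Laws

For $Q\ge2$, define
$$\Delta=\sqrt{\frac{D_3}{n_\alpha}}+\sqrt{\frac{D_2}{n_u\log Q}}+\sqrt{\frac{D_1}{n_x\log Q}}.\tag{2}$$
Each class is paired with its own sampling budget. The second term is the error one would expect if the branch networks were learned from only $\log Q$ of the operators. For comparison, joint optimization has excess error at most $CB^2\sqrt{\bar D/n_\alpha}$ with one observation per operator, by the convex aggregation bound [23].

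**Theorem 3.4 (Lower bound).** *If $2\le Q\le(\min_iM_i)^c$ and $\Delta\ge1/Q$, then*
$$\mathcal E_B(Q)\ge c\min\{1,B\Delta\}.$$

The hard instances are noiseless, their classes consist of ReLU networks, and their targets are clipped MNOs. The bound holds even if the procedure knows the sampling measures.

**Theorem 3.5 (Upper bound by enumerating signs).** *If $Q\ge2$ and $\log Q\le\max\{D_3,\sqrt{n_\alpha D_3}\}$, then*
$$\mathcal E_B(Q)\le CB^2\Big(\Delta+\frac1{\sqrt{\log Q}}\Big).$$
*This bound is attained by a procedure whose output lies in $\mathrm{MNO}_B$.*

With polynomially many operators, a different algorithm removes the additional term and one factor of $B$.

**Theorem 3.6 (Upper bound by Gaussian weights).** *Let $m_1\le n_x$, $m_2\le n_u$, $m_3$ and $J$ be positive integers, with $2\le J\le\min_iM_i$. Put $\bar m=\max_im_i$, and assume $n_\alpha\ge10\bar m^{11}\bar D$. There is a modular procedure with $(m_1+m_2+m_3)J$ calls whose output is an MNO with $N\le m_1$, $H\le m_2$ and $P\le m_3$, and which satisfies, simultaneously for all $B\ge1$,*
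$$\mathbb E\|\widehat G-G\|^2\le\min_{f\in\mathrm{MNO}_B}\|f-G\|^2+CB\sum_{i=1}^3\sqrt{\frac{D_i}{m_i\log J}}.$$

Take $J=2$, and suppose that $n_u\ge CB^2D_2/\varepsilon^2$ and $n_x\ge CB^2D_1/\varepsilon^2$. Then excess error $\varepsilon\le1$ is reached with $O(B^2\bar D/\varepsilon^2)$ calls and polynomially many operators. We have not optimized the polynomial.

**Corollary 3.7 (Sharp scaling law).** *Let $2\le Q\le(\min_iM_i)^c$. Then*
$$\mathcal E_B(Q)\asymp\min\{1,B\Delta\}$$
*in each of the following cases.*

1. *At least one of $n_x\le D_1$, $n_u\le D_2$ and $n_\alpha\le D_3\log Q$ holds. Here the constants depend only on $B$.*
2. *We have $Q\ge9\Pi^2$ and $n_\alpha\ge10\Pi^{12}$, where $\Pi=2n_un_x\bar D$. Here the constants are absolute.*

The obstruction also occurs within the regularity class of [2, 3].

**Corollary 3.8 (Lipschitz targets).** *Fix $W,U,V$, and fix positive Lipschitz constants for $G$ in $\alpha$ and in $u$, with respect to $L^r$ norms with $r\ge1$. Let $Q\le M^{1/n_u}/64$. For every modular procedure with $Q$ calls, there is a noiseless instance, with suitable sensors and $|\mathcal F_i|\le M$, in which $G$ obeys these Lipschitz bounds, equals a multiple of one atom almost everywhere, and*
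$$\mathbb E\|\widehat G-G\|^2\ge c'\big(\log(2n_\alpha n_u)\big)^{-2/\min\{d_W,d_U\}}.$$
*The constant $c'>0$ depends only on the fixed spaces, norms and Lipschitz constants.*

Joint optimization over multiples of one atom learns these targets at rate $O(\log M/n_\alpha)$. With too few calls, modular training is left with a logarithmic rate. For $d_W=d_U$ and $n_u\le n_\alpha$, this is the rate that [3] obtains for arbitrary Lipschitz targets, up to a power of $\log\log n_\alpha$.

### 3.4 Proof Sketch

**Lower bounds.** We hide the factors of the target among random decoys. A call reveals a hidden factor only if that factor lies in a certain halfspace of sign vectors. By exchangeability, the union of these halfspaces has expected uniform measure about $Q/M$. Given the data, however, a hidden factor is not uniform, since its values within a group are correlated. Two inequalities for halfspaces bound how much this helps.

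**Enumerating signs.** The best trunk network for a given residual can be approximated from $k$ input functions, once each receives the right sign. We try all $2^k$ choices, and repeat the argument for the branch network. With $k\asymp\log Q$, this gives an approximate Frank–Wolfe step.

**Gaussian weights.** Random weights on the groups find a network whose squared response is at least a fraction $c\log J/D_i$ of the best one. Repeating this after a regularized projection produces a short list for each class. The coefficients $\theta$ are then estimated by averaging.

## 4 Proofs

### 4.1 Proofs of the Lower Bounds

#### 4.1.1 Halfspaces under grouped signs

A *halfspace* in $\{\pm1\}^L$ is a set $\{v:\langle a,v\rangle>a_0\}$.

We call a measure $\nu$ on $\{\pm1\}^L$ *$(m,\rho)$-grouped* if it has the following form. There are disjoint groups of $m$ coordinates and fixed signs $y_p$ such that
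$$v_p=y_p\,o_g\,e_p\qquad\text{for }p\text{ in group }g.$$
The $o_g$ and the ungrouped coordinates are uniform signs, the $e_p$ are signs of mean $\rho$, and all these variables are independent. Flipping coordinates preserves $\pi$ and the family of halfspaces, so we assume $y_p=1$ in the next two proofs.

**Lemma 4.1.** *If $\nu$ is $(m,1)$-grouped and $E$ is a union of $Q$ halfspaces, then*
$$\nu(E)\le Q^{1-1/m}\,\big(m\,\pi(E)\big)^{1/m}.$$

*Proof.* Color each grouped coordinate by its position in its group, viewed as an element of $\mathbb Z_m$. Give the other coordinates color $0$. Under $\nu$, the coordinates of any one color are independent uniform signs.

Draw $v^0,\dots,v^{m-1}$ independently from $\nu$. For $s\in\mathbb Z_m$, let $\tilde v^s$ take its coordinates of color $j$ from $v^{j+s}$. Each $\tilde v^s$ has law $\pi$, and
$$\sum_s\tilde v^s=\sum_sv^s.$$
Hence, if all the $v^s$ lie in one halfspace, so does at least one $\tilde v^s$.

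Write $E=\bigcup_tE_t$ and $p_t=\nu(E_t\setminus\bigcup_{t'<t}E_{t'})$. The events that all $v^s$ lie in the $t$-th of these differences are disjoint, and each forces some $\tilde v^s$ into $E$. Therefore $\sum_tp_t^m\le m\pi(E)$. Hölder's inequality finishes the proof. ∎

**Lemma 4.2.** *If $\nu$ is $(m,\rho)$-grouped and $r=1+m\rho^2$, then every halfspace $E$ satisfies*
$$\nu(E)\le\big(144\,\pi(E)\big)^{1/(8r)}.$$

*Proof.* Conditioning on the $o_g$ and applying Hoeffding's lemma gives, for every vector $a$,
$$\mathbb E_\nu e^{\langle a,v\rangle}\le e^{|a|^2/2}\prod_g\cosh\Big(\rho\sum_{p\in g}a_p\Big)\le e^{r|a|^2/2}.$$
Let $E=\{\langle a,v\rangle>a_0\}$. For $t>0$, convex duality gives
$$\kappa(t):=\max\{\langle a,z\rangle:\|z\|_\infty\le1,\ |z|\le t\}=\min_{a=a'+a''}\big(\|a'\|_1+t|a''|\big).$$
The Chernoff bound for $\langle a'',v\rangle$ yields
$$\nu\big(\langle a,v\rangle>\kappa(t)\big)\le e^{-t^2/(2r)}.\tag{3}$$

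Now take a maximizer $z$. Replace each coordinate with $|z_p|>1/2$ by the sign of $a_p$, taken to be $1$ if $a_p=0$. The resulting $z'$ satisfies $\langle a,z'\rangle\ge\kappa(t)$ and $|z'|\le2t$.

Under $\pi_{z'}$, each nonconstant coordinate has kurtosis $(1+3z_p^2)/(1-z_p^2)\le3$. Thus (P3) applies to the sum $\langle a,v-z'\rangle$. Together with (P4), it gives
$$\pi\big(\langle a,v\rangle\ge\kappa(t)\big)\ge e^{-4t^2}/144.$$
If $e^{-4t^2}>144\pi(E)$, we must therefore have $a_0\ge\kappa(t)$, and then $\nu(E)\le e^{-t^2/(2r)}$ by (3). Let $t$ tend to the supremum of such values. If there is no such value, the claim is trivial. ∎

#### 4.1.2 Planted instances

Fix an odd integer $k<\min_iM_i$ and a large integer $L$. In each of $W$, $U$ and $\Omega_V$, choose $L$ points whose network inputs $\mathbf z_1,\dots,\mathbf z_L$ are distinct. Constant functions will do in $W$ and $U$. Let the sampling measures be uniform on these points.

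We identify $v\in\{\pm1\}^L$ with the ReLU network
$$f_v(\mathbf z)=\sum_{p=1}^Lv_p\,\mathrm{ReLU}\big(1-\|\mathbf z-\mathbf z_p\|_1/h\big),$$
where $h$ is small enough that the summands have disjoint supports. Each value of $f_v$ depends on at most one coordinate of $v$. Since every function of one sign is affine, *the objective of every call is affine in $v$*.

We use three types of instances.

| type | inner class | outer class | one group | group size $m$ |
|---|---|---|---|---|
| $x$ | $\mathcal F_1$ | $\mathcal F_2$ | the points of one input | $n_x$ |
| $u$ | $\mathcal F_2$ | $\mathcal F_3$ | the inputs of one operator | $n_u$ |
| $\alpha$ | $\mathcal F_3$ | none | none | none |

Unlisted classes are $\{1\}$. A listed class $\mathcal F_i$ consists of $M_i$ independent draws from $\pi$, of which $k$ are *planted* and the rest are *decoys*. For breaking ties, decoys come first, in uniformly random order.

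Let $\phi_s$ be the product of the $s$-th planted networks of the listed classes, and set
$$G=\operatorname{sign}\Big(\sum_{s=1}^k\phi_s\Big)$$
on the support of the measures. Since $k$ is odd, this is the sum clipped to $[-1,1]$, and we use the clipped sum as the definition elsewhere. There is no noise.

At any support point, the values $\phi_s$ are independent uniform signs. By (P3),
$$\rho:=\mathbb E[G\phi_s]=\frac1k\,\mathbb E\Big|\sum_s\phi_s\Big|\in\Big[\frac1{\sqrt{3k}},\frac1{\sqrt k}\Big].\tag{4}$$

**Lemma 4.3.** *Let $n$ be the number of sampled points in the domain of the inner class. For every modular procedure with $Q$ calls, there are random sets $E_{\rm in},E_{\rm out}$ and a random measure $\nu$ such that, averaging also over the instance,*
$$\mathbb E\|\widehat G-G\|^2\ge1-4k\,\mathbb E\big[\pi(E_{\rm out})+\nu(E_{\rm in})\big]-Cn^2/L.\tag{5}$$
*The set $E$ associated with a listed class $\mathcal F_i$ is a union of at most $Q$ halfspaces, and*
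$$\mathbb E\,\pi(E)\le Q/(M_i-k).\tag{6}$$
*In types $x$ and $u$, the measure $\nu$ is $(m,\rho)$-grouped. In type $\alpha$, we have $E_{\rm out}=\emptyset$ and $\nu=\pi_z$ with $|z|^2\le n_\alpha\rho^2$.*

*Proof.* Clipping cannot increase the error, so assume that all outputs take values in $[-1,1]$.

**Step 1: Removing the planted networks.** Run the procedure with the same data and random seed, but answer each call using only decoys. Call this the *decoy run*, and denote its output by $\widehat G_0$.

For each call in this run, the vectors whose objective is strictly better than the answer form a halfspace. Let $E_{\rm in}$ and $E_{\rm out}$ be the unions of these halfspaces for the inner and outer classes. By induction on the calls, the true run coincides with the decoy run unless a planted vector lies in the set associated with its class. Let $p_0$ be the probability of this exception.

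At an unsampled inner point, flipping all planted inner values changes the sign of $G$ and leaves $\widehat G_0$ unchanged. Hence $\mathbb E\langle\widehat G_0,G\rangle\le n/L$, and
$$\mathbb E\|\widehat G-G\|^2\ge1-2\,\mathbb E\langle\widehat G,G\rangle\ge1-4p_0-2n/L.$$

**Step 2: Exchangeability.** Repeat the decoy run with one additional independent decoy in $\mathcal F_i$, inserted at a random position in the order. The $M_i-k+1$ decoys are exchangeable and independent of the data, and at most $Q$ of them are returned. The additional decoy is therefore returned with probability at most $Q/(M_i-k+1)$. If it is never returned, the two runs coincide and it lies outside $E$. This proves (6).

**Step 3: Conditional laws.** Except with probability $Cn^2/L$, the sampled inner points are distinct and so are the sampled outer points. Condition on such points, on the labels, on the decoys and their order, and on the seed. This determines $E_{\rm in}$ and $E_{\rm out}$.

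Consider types $x$ and $u$. Before conditioning on the labels, the values of all $\phi_s$ at the sampled inner points are independent uniform signs, whatever the outer vectors are. Hence each planted outer vector has conditional law $\pi$.

At a sampled inner point $p$ with label $y_p$, write $\phi_s=y_pe_p$. By symmetry under a simultaneous flip of $\phi_1,\dots,\phi_k$, the $e_p$ are independent of the labels. They are independent signs of mean $\rho$. The $s$-th inner vector equals $y_po_ge_p$ at $p$, where $o_g$ is the value of the $s$-th outer vector on the group of $p$. Its conditional law $\nu$ is thus $(m,\rho)$-grouped.

In type $\alpha$, the factor $o_g$ is absent, which gives the stated product law. When sampled points coincide, put $\nu=\pi$. A union bound over the planted vectors now bounds $p_0$ and gives (5). ∎

*Proof of Theorem 3.3, part 1.* Take $k=1$, so that $\rho=1$, and choose the type whose group size is $\min\{n_u,n_x\}$. Lemma 4.1, (6) and Jensen's inequality give
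$$\mathbb E\big[\pi(E_{\rm out})+\nu(E_{\rm in})\big]\le\frac Q{M-1}+Q\Big(\frac m{M-1}\Big)^{1/m}\le4QM^{-1/m}\le\frac1{16},$$
where we used $(2m)^{1/m}\le2$. By (5), the average error is at least $3/4-Cn^2/L$. For $L\ge4Cn^2$, some instance has error at least $1/2$. ∎

*Proof of Theorem 3.4.* Let $A$ be a large absolute constant, and assume $M_i\ge Q^A$ for all $i$. Let $\Delta_*\ge\Delta/3$ be the largest term in (2), and use the corresponding type of instance. Let $k$ be the least odd integer with $k\ge A/\Delta_*^2$. Since $\Delta\ge1/Q$, we have $k\le10AQ^2$. For large $A$, it follows that
$$k\le M_i/2,\qquad 144\,Q/(M_i-k)\le M_i^{-1/2}.$$

In types $x$ and $u$, let $D$ be the logarithm of the size bound for the inner class. By (4) and $D\ge A\log Q$,
$$r=1+m\rho^2\le1+\frac{D}{A\log Q}\le\frac{2D}{A\log Q}.$$
Apply Lemma 4.2 to each halfspace, and then use (6) and Jensen's inequality:
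$$\mathbb E\,\nu(E_{\rm in})\le Q\,e^{-D/(16r)}\le Q^{1-A/32}.$$
Also, $\mathbb E\,\pi(E_{\rm out})\le Q^{-A/2}$.

In type $\alpha$, we have $n_\alpha\rho^2\le D_3/A$, and (P4) gives
$$\mathbb E\,\nu(E_{\rm in})\le M_3^{-1/4+1/(2A)}\le Q^{-A/8}.$$

In all cases, (5) yields
$$\mathbb E\|\widehat G-G\|^2\ge1-8kQ^{1-A/32}-Cn^2/L\ge1-\frac1{6\sqrt k}.$$
The last inequality holds for large $A$ and $L$, because $k\le10AQ^2$ and $Q\ge2$.

For the comparator, take $f=\theta\sum_s\phi_s$ with $\theta=\min\{\rho,B/k\}$. Then $f\in\mathrm{MNO}_B$, and
$$\mathbb E\|f-G\|^2=1-2k\theta\rho+k\theta^2\le1-k\theta\rho\le1-\min\Big\{\frac13,\frac B{\sqrt{3k}}\Big\}.$$
This minimum is at least $1/(3\sqrt k)$, so the average excess error is at least half of it. Finally, $k\le11A\max\{1,\Delta^{-2}\}$ and $B\ge1$ give the claim. ∎

### 4.2 Proofs of the Upper Bounds

#### 4.2.1 A single product

*Proof of Theorem 3.3, part 2.* Put $\delta=\varepsilon/100$, $s=\lceil\log_2(M/\delta)\rceil$ and $\gamma=\delta/s^3$. Each step below uses new operators. Each empirical average uses one term from each of $C\gamma^{-2}\log(M/\delta)$ operators, and the same operators serve all candidates within a step.

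There are a bounded number of steps, each involving at most $2M^3$ averages of signs. By Hoeffding's inequality, all these averages are within $\gamma$ of their means, except with probability $\delta$. We use two operations.

*Guessing.* Suppose the weights at $s$ independent points are the values of a true factor $f^*$. The call returns some $f$ that agrees with $f^*$ at these points. A union bound gives $\langle f,f^*\rangle\ge1/s$, except with probability
$$M\,2^{-s}(1+1/s)^s\le e\delta.$$

*Refining.* Suppose sign-valued weights satisfy $\mathbb E[y\mid z]=\lambda f^*(z)$ with $\lambda>0$. The call that maximizes the empirical average of $yf(z)$ returns $f$ with $\langle f,f^*\rangle\ge1-2\gamma/\lambda$.

**Case $m\ge2$.** Take $s$ evaluation points from $\lceil s/m\rceil$ inputs. On each input, the labels equal $\tau^*$ up to one unknown sign. Trying all $2^{\lceil s/m\rceil}$ choices gives a list containing some $\tau'$ with $\langle\tau',\tau^*\rangle\ge1/s$.

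Refine each candidate $\tau'$ using pairs of observations on the same input, with weight $w_1w_2\tau'(x_2)$ at $x_1$. Here $\lambda=\langle\tau',\tau^*\rangle$. Among the results, choose $\hat\tau$ to maximize the average of $w_1w_2\tau(x_1)\tau(x_2)$, whose mean is $\langle\tau,\tau^*\rangle^2$. Then $\langle\hat\tau,\tau^*\rangle^2\ge1-6\gamma s$.

Next use one evaluation point per input, with label $w\hat\tau(x)$. Up to one fixed sign, $s$ such labels all equal $l^*b^*$, except with probability $3\gamma s^2\le\delta$. Repeat the preceding construction with inputs grouped by operator. The means in the refinement and selection steps acquire the factor $\langle\hat\tau,\tau^*\rangle^2\ge1/2$. We obtain $\hat b$ with $\langle\hat b,b^*\rangle^2\ge1-12\gamma s$.

Finally, one of the two calls with weights $\pm w\hat b(u)\hat\tau(x)$ returns $l$ with $\langle l,l^*\rangle\ge1-4\gamma$.

**Case $m=1$.** For each class, try all $2^s$ sign patterns on $s$ independent points. Among products of returned networks, choose $l'b'\tau'$ with the largest absolute empirical correlation with $w$. Its absolute correlation with $G$ is at least $s^{-3}-2\gamma\ge s^{-3}/2$. Refinement with weights $\pm w\,l'b'$ therefore returns, for one sign, a network whose correlation with $\tau^*$ is at least $1-4\delta$. Treat the other two factors in the same way.

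In both cases, some signed product of returned networks has correlation at least $1-12\delta$ with $G$. Output the signed product with the largest empirical correlation. Its squared error is at most $26\delta$. The total failure probability is at most $11\delta$, and the squared error never exceeds $4$. Thus the expected error is at most $70\delta\le\varepsilon$. The number of calls is $O(2^{s/m})=O((M/\varepsilon)^{1/m})$. ∎

#### 4.2.2 Enumerating signs

A *group of size $m$* consists of a random context $\chi$ and pairs $(z_j,y_j)_{j\le m}$. Given $\chi$, the pairs are i.i.d., with $z_j\sim\mu_i$ and $\mathbb E[y_j\mid\chi,z_j]=F(\chi,z_j)$.

**Lemma 4.4.** *Take $k$ i.i.d. groups of size $m$. Assume $|F|\le2B$, and that $y_j$ has sub-Gaussian norm at most $CB$ given $\chi$. For $e\in\{\pm1\}^k$, let $f_e\in\mathcal F_i$ maximize*
$$\Lambda_e(f)=\frac1{km}\sum_{s\le k}\sum_{j\le m}e_sy_{sj}f(z_{sj}).$$
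*For any fixed function $g$ with $|g|\le1$, put $\Lambda(f)=\mathbb E[g(\chi)F(\chi,z)f(z)]$. Then*
$$\mathbb E\max_e\Lambda(f_e)\ge\max_{f\in\mathcal F_i}\Lambda(f)-CB\Big(\sqrt{\frac{D_i}{km}}+\frac1{\sqrt k}\Big).$$

*Proof.* For the analysis, draw signs $e_s$ of mean $g(\chi_s)$, independently of everything else given the contexts. Given the contexts and signs, the mean of $\Lambda_e(f)$ is
$$\Big\langle\frac1k\sum_se_sF(\chi_s,\cdot),\,f\Big\rangle.$$
By (P1), the expected maximal deviation from this mean is at most $CB\sqrt{D_i/(km)}$.

The first argument of the inner product is an average of $k$ i.i.d. elements of $L^2(\mu_i)$, each of norm at most $2B$ and with mean $\mathbb E[g(\chi)F(\chi,\cdot)]$. Its expected distance from that mean is at most $2B/\sqrt k$. These two estimates bound $\mathbb E\max_f|\Lambda_e(f)-\Lambda(f)|$. Conclude using $\Lambda(f_e)\ge\max\Lambda-2\max|\Lambda_e-\Lambda|$. ∎

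*Proof of Theorem 3.5.* Put $q=\log Q$. If $q<3$ or $n_\alpha<4D_3$, the zero predictor suffices. Otherwise $q\le\sqrt{n_\alpha D_3}\le n_\alpha/2$. Set
$$k=\lfloor q/3\rfloor,\qquad T=\min\{k,\lfloor n_\alpha/(4k)\rfloor\}\ge1.$$
Reserve $2T$ blocks of $k$ operators. The remaining sample $\mathcal S_0$ contains at least $n_\alpha/2$ operators.

**Step 1: Uniform deviation.** Define
$$\omega=\sup_{f\in\mathrm{MNO}_B}\ \max_{\phi\text{ atom}}\Big|\operatorname{avg}_{\mathcal S_0}\big[(w-f)\phi\big]-\langle G-f,\phi\rangle\Big|.$$
By convexity, it suffices to consider $f=B\phi'$ with $\phi'$ an atom. Split the deviation into three differences by integrating out first the evaluation points and noise, then the inputs, and then the operators.

Given the operators and inputs, (P1) applies to the first difference, with at most $4(M_1M_2M_3)^2$ functions.

For the second difference, bound the maximum of the integral over $x$ by the integral of the maximum. At fixed $x$, the two trunk networks contribute scalars in $[-1,1]$. The deviation is affine in each scalar, so we may take them to be $\pm1$. Given the operators, (P1) applies with $4(M_2M_3)^2$ functions. For the third difference, fix $(u,x)$ in the same way, which leaves $4M_3^2$ functions.

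Since $n_\alpha\ge q$, we obtain
$$\mathbb E\,\omega\le CB\left(\sqrt{\frac{D_1+D_2+D_3}{n_\alpha n_un_x}}+\sqrt{\frac{D_2+D_3}{n_\alpha n_u}}+\sqrt{\frac{D_3}{n_\alpha}}\right)\le CB\Delta.$$

**Step 2: Finding an atom.** Given $f_t\in\mathrm{MNO}_B$, take two new blocks and proceed as follows.

1. Use one input from each operator of the first block as a group, with labels $w-f_t$. Make the $2^k$ trunk calls of Lemma 4.4.
2. For each returned $\tau$, use the operators of the second block as groups. The label of an input is the average of $(w-f_t)\tau$ over its evaluation points. Make the $2^k$ branch calls of Lemma 4.4.
3. For each resulting pair $(b,\tau)$ and each sign, maximize $\operatorname{avg}_{\mathcal S_0}[\pm(w-f_t)\,l\,b\,\tau]$ over $l$ with one call. Let $\phi_t$ be the atom with the largest value found.

This takes at most $4^{k+1}$ calls.

Condition on $\mathcal S_0$ and the earlier blocks. Let $\eta\,l^*b^*\tau^*$, with $\eta=\pm1$, be an atom maximizing $\langle G-f_t,\phi\rangle$. Apply Lemma 4.4 with $g=\eta l^*b^*$, and let $\tau'$ be the candidate maximizing $\Lambda$. Conditionally on $\tau'$, apply the lemma with $g=\eta l^*$ to obtain a candidate $b'$.

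The empirical value of $\phi_t$ is at least that of $\eta l^*b'\tau'$, and passing to population values costs at most $2\omega$. Hence
$$\mathbb E\Big[\max_\phi\langle G-f_t,\phi\rangle-\langle G-f_t,\phi_t\rangle\Big]\le\beta:=CB(\Delta+q^{-1/2}).\tag{7}$$

**Step 3: Iteration.** Put $f_0=0$ and
$$f_{t+1}=(1-\gamma_t)f_t+\gamma_tB\phi_t,\qquad\gamma_t=\frac2{t+2}.$$
Let $f^*$ be a best approximation of $G$ in $\mathrm{MNO}_B$, and set $a_t=\mathbb E\|G-f_t\|^2-\|G-f^*\|^2$. Expand the square and use (7), the bound $\|B\phi_t-f_t\|\le2B$, and
$$2\langle G-f_t,f^*-f_t\rangle\ge\|G-f_t\|^2-\|G-f^*\|^2.$$
This gives
$$a_{t+1}\le(1-\gamma_t)a_t+2\gamma_tB\beta+4\gamma_t^2B^2.$$
By induction, $a_T\le2B\beta+16B^2/(T+2)$. Moreover,
$$\frac1T\le\frac1k+\frac{8k}{n_\alpha}\le C(q^{-1/2}+\Delta).$$
The output $f_T$ therefore has the stated error. The number of calls is at most $k4^{k+1}\le e^{3k}\le Q$. ∎

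#### 4.2.3 Gaussian weights

**Lemma 4.5.** *Let $(X_f)$ be a family of at most $M$ vectors in a Euclidean space, and let $2\le J\le M$. Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_J$, and let $(\hat\jmath,\hat f)$ maximize $\langle\xi_j,X_f\rangle$. Then*
$$\mathbb E|X_{\hat f}|^2\ge c\,\frac{\log J}{\log M}\max_f|X_f|^2.$$

*Proof.* We may assume that some vector is nonzero. Testing a longest vector shows that the expected maximum is at least $c\sqrt{\log J}\max_f|X_f|$. The maximum is also at most $Z|X_{\hat f}|$, where
$$Z=\max_{j,\,f:X_f\ne0}\frac{|\langle\xi_j,X_f\rangle|}{|X_f|}.$$
By (P1), $\mathbb EZ^2\le C\log(2JM)\le C\log M$. Apply Cauchy–Schwarz. ∎

*Proof of Theorem 3.6.* Put $n=\lceil\bar m^9\bar D\rceil$.

**Step 1: Regularized projections.** Let $\Phi=(f_1,\dots,f_t)^\top$ be a list from $\mathcal F_i$ with $t\le m_i$. Define
$$\Gamma=\int\Phi\Phi^\top d\mu_i,\qquad\psi=(I+\Gamma)^{-1/2}\Phi,\qquad Sg=\psi\cdot\int\psi g\,d\mu_i,\qquad R=I-S.$$
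For the empty list, $S=0$. By the Woodbury identity, $R=(I+\sum_sf_s\otimes f_s)^{-1}$ on $L^2(\mu_i)$. Thus $0\preceq S\preceq I$, and
$$|\psi|\le\sqrt{m_i},\qquad\Big|\int\psi g\,d\mu_i\Big|\le\|g\|,\qquad|Rf|\le2\sqrt{m_i}\quad(f\in\mathcal F_i).\tag{8}$$
The first and last bounds are pointwise.

The procedure does not know $\mu_i$. It uses instead the empirical measure $\hat\mu_i$ of $n$ independent points, taken from $n$ reserved operators. Hats denote quantities computed with these measures. The pointwise bounds in (8) also hold with hats. By (P1),
$$\delta:=\max_i\max_{f,g\in\mathcal F_i}\Big|\int fg\,d(\hat\mu_i-\mu_i)\Big|\qquad\text{satisfies}\qquad\mathbb E\delta^2\le C\bar D/n.$$

A $1$-Lipschitz scalar function acts on symmetric matrices as a $1$-Lipschitz map for the Frobenius norm, as one sees by expanding in the two eigenbases. Apply this to $(1+t)^{-1/2}$ and $(1+t)^{-1}$ on $[0,\infty)$. Since $\|\hat\Gamma-\Gamma\|_F\le\bar m\delta$, we get, for every list and every $f\in\mathcal F_i$,
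$$|\hat\psi-\psi|\le\bar m^{3/2}\delta,\qquad|\hat Rf-Rf|\le2\bar m^2\delta.\tag{9}$$

**Step 2: Three stages.** Stage $i$ selects a list from $\mathcal F_i$, which defines $\psi_i,S_i,R_i$. It uses groups of size $m_i$ with vector-valued labels $Y^{(i)}$.

- In stage 1, the context is $(\alpha,u)$, the points are $m_1$ evaluation points, and $Y^{(1)}=w$.
- In stage 2, the context is $\alpha$ and the points are $m_2$ inputs.
- In stage 3, the context is trivial and the points are $m_3$ operators.

Each point of stage $i+1$ carries a group of stage $i$. Its label is
$$Y^{(i+1)}=\frac1{m_i}\sum_j\psi_i(z_j)\otimes Y_j^{(i)}.$$
The conditional means of the labels are $F_1=G$ and $F_{i+1}=\int\psi_i\otimes F_i\,d\mu_i$. By (8), $|F_i|\le1$.

If the conditional second moment of $Y^{(i)}$ is at most $v_i$, then that of $Y^{(i+1)}$ is at most $1+v_i$, because $|\psi_i|^2\le m_i$. Starting from $v_1=2$, all three are at most $4$.

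Define a positive semidefinite operator $K_i$ on $L^2(\mu_i)$ by
$$\|g\|_{K_i}^2=\langle g,K_ig\rangle=\mathbb E_\chi\Big|\int F_i(\chi,z)g(z)\,d\mu_i(z)\Big|^2.$$
Its trace is $\mathbb E|F_i|^2\le1$.

**Step 3: Selecting a list.** Fix a stage and omit its index. For $t=0,\dots,m-1$, let $R^t$ be the operator $R$ of the current list $(f_1,\dots,f_t)$. Take $n$ independent groups from new operators. Let $X(f)$ be the vector with one block per group, equal to
$$\frac1{m\sqrt n}\sum_{j=1}^mY_j\,(R^tf)(z_j).$$
Let $\hat X(f)$ be the same vector computed with hats throughout, including in the labels.

For any $\xi$, the function $f\mapsto\langle\xi,\hat X(f)\rangle$ is a known linear combination of finitely many values of $f$. Thus $J$ calls implement Lemma 4.5 for the family $(\hat X(f))$. Append the selected network as $f_{t+1}$.

Write $\mathbb E'$ for expectation conditional on everything preceding this round. Independence within a group gives
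$$\|R^tf\|_K^2\le\mathbb E'|X(f)|^2\le\|R^tf\|_K^2+4/m.\tag{10}$$

Each block of $\sqrt n\,X(f)$ averages $w$ times a tensor product of at most three factors among $\psi_1$, $\psi_2$ and $R^tf$. Let $\bar w$ be the mean of $|w|$ over the group, so that $\mathbb E'\bar w^4\le C$. By (8), the block has norm at most $2\bar m^{3/2}\bar w$. By (9), adding hats changes it by at most $C\bar m^3\delta\bar w$. Hence (P2) and the choice of $n$ give
$$\mathbb E\max_f\Big||X(f)|^2-\mathbb E'|X(f)|^2\Big|+\mathbb E\max_f|\hat X(f)-X(f)|^2\le C/\bar m.\tag{11}$$

Combining (10), (11) and Lemma 4.5, and using $\log J\le D$, we obtain
$$\begin{aligned}\mathbb E\max_f\|R^tf\|_K^2&\le2\,\mathbb E\max_f|\hat X(f)|^2+\frac Cm\\&\le\frac{CD}{\log J}\,\mathbb E|\hat X(f_{t+1})|^2+\frac Cm\\&\le\frac{CD}{\log J}\Big(\mathbb E\|R^tf_{t+1}\|_K^2+\frac1m\Big).\end{aligned}$$

The Sherman–Morrison formula gives
$$\operatorname{tr}(KR^t)-\operatorname{tr}(KR^{t+1})=\frac{\|R^tf_{t+1}\|_K^2}{1+\langle f_{t+1},R^tf_{t+1}\rangle}\ge\frac12\|R^tf_{t+1}\|_K^2.$$
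Therefore $\sum_t\|R^tf_{t+1}\|_K^2\le2$. Choose $t$ uniformly from $\{0,\dots,m-1\}$ and keep the list $(f_1,\dots,f_t)$. Then each stage satisfies
$$\mathbb E\,\epsilon_i^2\le\frac{CD_i}{m_i\log J},\qquad\text{where }\epsilon_i=\max_{f\in\mathcal F_i}\|R_if\|_{K_i}.\tag{12}$$

**Step 4: Approximation.** Let $h=(S_3\otimes S_2\otimes S_1)G$. For any three networks,
$$\langle G-h,l\otimes b\otimes\tau\rangle=\langle G,l\otimes b\otimes R_1\tau\rangle+\langle G,l\otimes R_2b\otimes S_1\tau\rangle+\langle G,R_3l\otimes S_2b\otimes S_1\tau\rangle.$$
By Cauchy–Schwarz and (8), these terms have absolute values at most $\epsilon_1$, $\epsilon_2$ and $\epsilon_3$. For example, the second equals
$$\mathbb E_\alpha\Big[l(\alpha)\Big(\int F_2\,R_2b\,d\mu_2\Big)\cdot\Big(\int\psi_1\tau\,d\mu_1\Big)\Big].$$
Also $\langle G-h,h\rangle\ge0$, because $0\preceq S_3\otimes S_2\otimes S_1\preceq I$. Thus every $f\in\mathrm{MNO}_B$ satisfies
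$$\|G-h\|^2\le\|G-f\|^2+2\langle G-h,f-h\rangle\le\|G-f\|^2+2B(\epsilon_1+\epsilon_2+\epsilon_3).\tag{13}$$

**Step 5: Estimating the coefficients.** Put $\Psi=\psi_3\otimes\psi_2\otimes\psi_1$, so that $h=\Psi\cdot\int\Psi G$. Take one observation $(z_s,w_s)$ from each of $n$ new operators, and output the MNO
$$\widehat G=\hat\Psi\cdot\frac1n\sum_sw_s\hat\Psi(z_s).$$
Without hats, this estimator is unbiased for $h$, and by (8) its mean squared error is at most $2\bar m^3/n$. By (9), the hats change it by at most $C\bar m^4\delta\,n^{-1}\sum_s|w_s|$ in sup norm. Hence $\mathbb E\|\widehat G-h\|^2\le C/\bar m$.

Since $\|G-h\|\le1$, replacing $h$ by $\widehat G$ adds at most $C/\sqrt{\bar m}$ to the expected error. This term is absorbed by the claimed bound, which now follows from (12) and (13). The number of operators used is
$$(2+m_1+m_2+m_3^2)\,n\le10\bar m^{11}\bar D.\qquad∎$$

### 4.3 Proofs of the Corollaries

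*Proof of Corollary 3.7.* The zero predictor gives $\mathcal E_B(Q)\le1$. In case 1, we have $\Delta\ge(\log Q)^{-1/2}\ge1/Q$, so Theorems 3.4 and 3.5 apply.

In case 2, we have $\Delta\ge n_u^{-1/2}\ge1/Q$, so Theorem 3.4 applies. For the upper bound, use Theorem 3.6 with
$$m_1=n_x,\qquad m_2=n_u,\qquad m_3=n_u\lceil D_3\rceil,\qquad J=\lfloor\sqrt Q\rfloor.$$
Then $\bar m\le\Pi$ and $\log J\ge\frac13\log Q$. The number of calls is at most $3\Pi\sqrt Q\le Q$, and the term with $i=3$ is at most the term with $i=2$. ∎

*Proof of Corollary 3.8.* Use type $u$ with $k=1$. As in the proof of Theorem 3.3, $L=C(n_\alpha n_u)^2$ support points suffice for error $1/2$.

Each of $W$ and $U$ contains $L$ functions at mutual $L^1$ distance at least
$$\varrho=c'(\log L)^{-1/\min\{d_W,d_U\}}.$$
Indeed, in dimension $d$, take order $\log L$ disjoint bumps whose radius and height have order $(\log L)^{-1/d}$, and choose their signs from a Varshamov–Gilbert code. Use these functions as support points, with sensors that distinguish them.

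By McShane's theorem and truncation, the two planted sign vectors extend to $[-1,1]$-valued functionals that are $2/\varrho$-Lipschitz for the $L^1$ norm. Let $G$ be their product times $\theta$, where $\theta$ is a sufficiently small fixed multiple of $\varrho$. This target is constant in $x$, takes values in $V$, and obeys the prescribed Lipschitz bounds.

Rescaling labels and outputs preserves modularity. The error is therefore at least $\theta^2/2$ on some such instance. ∎

## 5 Conclusion

We determined how many single-subnetwork fits are needed to learn an MNO from hierarchical data. Under joint optimization, the error can be made small by increasing $n_\alpha$ alone. Under modular training, the shared branch and trunk networks benefit from only about $\log Q$ groups of observations in the worst case. Inputs per operator and points per input thus act as a computational resource: for a single product, doubling both replaces the number of calls by its square root.

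Our lower bounds concern procedures that must work for every class through black-box access. They do not establish hardness for a particular architecture or for joint gradient descent. Likewise, our upper bounds count fits and not their running time. The scaling law also remains undetermined when neither case of Corollary 3.7 applies. There, for $Q\le(\min_iM_i)^c$ and fixed $B$, the bounds of Theorems 3.4 and 3.5 differ by an additive term of order $(\log Q)^{-1/2}$. Reducing the number of operators in Theorem 3.6 would narrow this gap. It would also be useful to know whether calls that optimize several subnetworks of the same class together can change the exponent $1/\min\{n_u,n_x\}$.
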